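# Nonparametric Identifiability of Treatment Effects from Three Locations under Unobserved Spatial Confounding

Claude

*Autonomous unpublished manuscript*

## Abstract

With geostatistical data at finitely many locations, existing identification results for a random unmeasured confounder rely on parametric covariance models. We show that no parametric model is needed when the exposure and the confounder are non-Gaussian process convolutions with common sources. The kernels, the distribution of the sources and a Gaussian background are all unknown, and we assume neither stationarity nor a separation of spatial scales. A rank condition is sufficient for identifying direct and spillover effects, and it is also necessary for analytic kernels. For isotropic decreasing kernels in the plane, any three non-collinear locations identify the treatment effect unless the two kernels are proportional, whereas two locations never do. The same three locations identify the whole causal graph among variables of which every pair is confounded. We also identify nonlinear exposure-response curves, and give a closed-form estimator that is consistent from one realization on a grid of fixed spacing. For Gaussian fields, we prove the conjecture of Tang, Li and Li that the parsimonious Matérn model is identifiable from finitely many locations.

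## 1 Introduction

Environmental exposures often share their sources with unmeasured risk factors. A road or a factory emits the pollutant under study, and it also produces other pollutants and noise. Such confounding is present at every spatial scale, and it usually has to be addressed with data from a fixed set of locations.

One line of work treats the confounder as a function of location and uses the remaining variation in the exposure (Gilbert et al., 2021; Dupont et al., 2022), or assumes that the confounder can be recovered from nearby exposures (Khot et al., 2025). Another treats it as a random field (Schnell and Papadogeorgou, 2020). Guan et al. (2023) identify the effect from the entire spectrum when confounding vanishes at high frequencies, or when the coherence is constant. Datta and Stein (2025) and Huang (2026) characterize consistent estimation under ever denser sampling, when confounding vanishes at fine scales. Huang (2026) also shows that on a fixed grid, with an unknown residual spectrum, that assumption does not identify even the sign of the effect.

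The closest work is Tang, Li and Li (2026), who ask what finitely many locations can identify. They answer this for several parametric Gaussian models and show that the linear model of coregionalization is not identifiable. For the parsimonious Matérn model with unknown smoothness they need distances tending to infinity, and they conjecture that a finite set of locations is enough. Their results leave open whether identification at finitely many locations is only a consequence of a parametric form.

We show that it is not. Our model keeps one structural feature of the parsimonious Matérn model: both fields arise by spreading common local inputs over space. We let the spreading kernels and the distribution of the inputs be unknown. If the inputs include jumps, the observed distribution determines the set of patterns that a single source can produce. Removing the correct effect from the outcome gives these patterns a lower dimension than removing an incorrect one. This yields a rank condition, which we verify for isotropic kernels at every nondegenerate configuration of locations.

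Identification through non-Gaussianity goes back to Geary (1942) and Reiersøl (1950), and underlies linear non-Gaussian causal discovery (Shimizu et al., 2006). Extensions to confounded variables use finitely many independent latent terms (Schkoda et al., 2024), the absence of confounding between certain variables (Tramontano et al., 2024), or several environments (Xu et al., 2026). We need none of these, because the spatial structure takes their place. Reading a linear map from the geometry of a support is familiar from sparse component analysis (Georgiev et al., 2005). We apply that idea to the Lévy measure, since the observations themselves may have a smooth positive density.

We introduce the model in §2, study its identifiability in §3 and estimation in §4, and settle the Gaussian conjecture in §5. All proofs are in the supplementary material.

## 2 Spatial Model with Common Sources

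Let $s_1,\dots,s_n$ be distinct locations with distances $W_{ij}=|s_i-s_j|$. The outcome $Y$, the exposure $Z$ and the unmeasured confounder $U$ take values in $\mathbb R^n$ and satisfy

$$Y=BZ+U+\epsilon. \tag{1}$$

The matrix $B$ belongs to a known linear space $\mathcal B$. The choice $B=\beta I_n$ gives the model of Tang, Li and Li (2026); like them, we suppose that measured covariates have been removed. Diagonal matrices allow location-specific effects, and unrestricted matrices allow arbitrary spillovers among the locations. The noise $\epsilon$ is independent of $(Z,U)$. Its distribution is unknown and may be spatially dependent, and we require only that its characteristic function has no zeros.

We model the exposure and the confounder as

$$\begin{pmatrix}Z\\U\end{pmatrix}=G+\sum_j\begin{pmatrix}a_j\,k(x_j)\\ b_j\,h(x_j)\end{pmatrix}. \tag{2}$$

Source $j$ lies at $x_j$ and releases amounts $a_j$ of the exposure and $b_j$ of the confounder. The kernels $k,h:\mathcal X\to\mathbb R^n$ describe how much of each reaches the $n$ locations. The ingredients of (2) are as follows.

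- The source space $\mathcal X$ is a countable disjoint union of open subsets of $\mathbb R^d$, one for each type of source. The kernels are locally Lipschitz.
- The points $(x_j,a_j,b_j)$ form a Poisson process with a $\sigma$-finite intensity $\Lambda$ such that $\int\min\{1,|ak(x)|^2+|bh(x)|^2\}\,d\Lambda<\infty$. The sum is compensated in the usual way when necessary.
- The background $G$ is an independent Gaussian vector with any mean and any covariance.

Only $d$ is known. It is usually the dimension of the study region, but $x$ may also include attributes such as the height of a source or the mix of several confounders that it releases. The substantive restriction is that these $d$ coordinates determine the shape of a source's footprint. As shown in §A2.3, further sources with arbitrary footprints can also be allowed.

Model (2) is a process convolution (Wolpert and Ickstadt, 1998; Higdon, 2002). It includes the Lévy-driven Matérn fields of Bolin and Wallin (2020), whose kernel at distance $r$ is proportional to

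$$r^{\mu}K_\mu(r/\phi),\qquad \mu=\nu/2-d/4, \tag{3}$$

for range $\phi$ and smoothness $\nu$. With a common range, these fields have the parsimonious Matérn covariance of Gneiting et al. (2010). Non-Gaussian linear models of coregionalization are also included, by taking $k=h$ and one type of source for each latent process.

We call $\tilde B\in\mathcal B$ *compatible* if some model (1)–(2) with coefficient $\tilde B$ gives the true distribution of $(Y,Z)$. We call $B$ *identifiable* if it is the only compatible matrix. Without sources nothing is identifiable, because $G$ is unrestricted. We therefore impose the following condition on the true model. It is never imposed on the competing models.

**Definition 1.** The sources are *diffuse* on an open set $\mathcal X_0\subset\mathcal X$ if the kernels are continuously differentiable there and $\Lambda\ge\lambda(x,a,b)\,dx\,da\,db$, for some $\lambda\geq0$ with $\iint\lambda(x,a,b)\,da\,db>0$ at almost every $x\in\mathcal X_0$.

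Thus sources can occur anywhere in $\mathcal X_0$, and for some of them the two amounts have a joint density. The amounts may be very strongly dependent, and the diffuse sources may account for an arbitrarily small part of the variation.

## 3 Nonparametric Identifiability

### 3.1 Rank and Order Conditions

Let $Dk$ and $Dh$ be the $n\times d$ Jacobian matrices of the kernels. For $\Delta\in\mathcal B$, define the $2n\times(d+3)$ matrix

$$J_\Delta(x)=\begin{pmatrix}k(x)&Dk(x)&0&0\\0&Dh(x)&h(x)&\Delta k(x)\end{pmatrix}.$$

**Theorem 1.** *Consider $n$ locations and data generated by (1) and (2), with sources that are diffuse on $\mathcal X_0$. Let $\Delta\in\mathcal B$.*

*(i) If $J_\Delta(x)$ has rank $d+3$ at some $x\in\mathcal X_0$, then $B-\Delta$ is not compatible.*

*(ii) Suppose that $\mathcal X_0=\mathcal X$, that $\Lambda$ has a density, and that the kernels are real analytic. If $J_\Delta(x)$ has rank at most $d+2$ at every $x$, then $B-\Delta$ is compatible.*

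*Hence, in the setting of (ii), $B$ is identifiable if and only if, for every nonzero $\Delta\in\mathcal B$, the matrix $J_\Delta$ has full column rank somewhere.*

To see why, consider the contribution of one source to the pair $(Z,\,Y-\tilde BZ)$, where $\tilde B=B-\Delta$. It equals $(ak(x),\,bh(x)+a\Delta k(x))$. When $\Delta=0$, the directions of these two vectors depend only on $x$, so they have $d$ degrees of freedom. When $\Delta\neq0$, the second direction also depends on $a/b$. The rank condition says that this adds a degree of freedom, which no $d$-dimensional family of footprints can reproduce.

Full column rank needs $2n\ge d+3$. This order condition is necessary without any regularity assumption.

**Proposition 1.** *Consider data generated by (1) and (2). If $2n\le d+2$, then every matrix in $\mathcal B$ is compatible. In particular, two locations never identify the effect when $d=2$.*

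### 3.2 Isotropic Kernels

A *profile* is a positive, continuously differentiable function on $(0,\infty)$ with negative derivative. We now consider kernels

$$k_i(x)=\kappa(|x-s_i|),\qquad h_i(x)=\eta(|x-s_i|)\qquad(1\le i\le n) \tag{4}$$

with unknown profiles $\kappa$ and $\eta$. We call $\kappa$ *singular* if there is no punctured neighborhood of $t=0$ on which $\kappa(|t|)$ is a ratio of two functions analytic at $0$. The exponential profile is singular, and so is every Matérn profile (3); see §A3.2. Let $\mathcal T$ be the interior of the convex hull of the locations, with the locations themselves removed.

**Theorem 2.** *Consider $n$ locations in $\mathbb R^d$, $d\ge2$, that do not lie in a hyperplane, and data generated by (1) and (2). Suppose that one type of source is diffuse on $\mathcal T$ and has kernels (4) there, and that $\kappa/\eta$ is not constant on $(0,\max_{i,j}W_{ij})$.*

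*(i) If $\mathcal B$ consists of diagonal matrices, then $B$ is identifiable. In particular, a common treatment effect $\beta$ is identifiable.*

*(ii) If $\kappa$ and $\eta$ are real analytic and $\kappa$ is singular, then $B$ is identifiable among all $n\times n$ matrices.*

In the plane, Theorem 2 applies to any three non-collinear locations, and by Proposition 1 this number is the smallest possible. The competing models need not be isotropic or stationary. The confounder may be smoother or rougher than the exposure, and no scale has to be free of confounding. Under (ii), all $n^2$ direct and spillover effects are identified without an exposure mapping or a bound on the range of interference.

The condition on $\kappa/\eta$ cannot be dropped. If $k=ch$ for all sources, then $U+\delta Z$ has the form (2) with amounts $b_j+\delta ca_j$, so $\beta-\delta$ is compatible for every $\delta$. This is the mechanism behind the negative result of Tang, Li and Li (2026) for coregionalization. For a single type of diffuse source with analytic profiles, Theorem 2 shows that it is the only obstruction: $\beta$ is identifiable if and only if the two profiles are not proportional.

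### 3.3 Nonlinear Exposure-Response Curves

We next replace (1) by

$$Y_i=f_i(Z_i)+U_i+\epsilon_i\qquad(1\le i\le n), \tag{5}$$

where each $f_i$ is an unknown real analytic function on an open interval containing $[0,\infty)$, normalized by $f_i(0)=0$. Compatibility is defined as before. We consider a nonnegative exposure, such as a concentration, that is produced entirely by the sources.

**Theorem 3.** *Consider $n\ge d+2$ locations and data generated by (2) and (5). Suppose that*

*(a) $\mathcal X$ is connected, and $k_1,\dots,k_n$ are positive, real analytic and linearly independent;*

*(b) $\Lambda$ has a density and is concentrated on $a>0$;*

*(c) $Z=\sum_ja_jk(x_j)$, with no background or compensation, and $P(0<|Z|<\delta)>0$ for every $\delta>0$.*

*Then $f_i-\tilde f_i$ is linear for every compatible $(\tilde f_1,\dots,\tilde f_n)$ and every $i$. If the condition of Theorem 1(i) holds for every nonzero diagonal $\Delta$, as it does in the setting of Theorem 2, then $f_1,\dots,f_n$ are identifiable.*

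Translates of a nonzero integrable function are linearly independent, as one sees from their Fourier transforms. Hence (a) holds for Matérn kernels on $\mathbb R^d\setminus\{s_1,\dots,s_n\}$ with $d\geq2$, and four locations suffice in the plane.

Under (5) the observed vector need not be infinitely divisible, so a different argument is required. Moreover, infinitely many sources may contribute to every observation. The proof expands the response into terms involving one, two and more sources, and separates the first term from the others by the dimension of its support.

### 3.4 Unknown Causal Direction and Feedback

So far we have known which variable is the exposure. Now let $X^{(1)},\dots,X^{(p)}\in\mathbb R^n$ be $p\ge2$ observed variables with

$$X^{(l)}=\sum_{m\ne l}\Theta_{lm}X^{(m)}+G^{(l)}+\sum_jb_{jl}\,h^{(l)}(x_j)\qquad(1\le l\le p). \tag{6}$$

Here $\Theta$ has zero diagonal, $I_p-\Theta$ is invertible, and the $G^{(l)}$ are jointly Gaussian. The sources are as in §2, with $p$ amounts each, and Definition 1 is extended accordingly. All variables share the same sources and background, so every pair of them may be confounded.

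**Theorem 4.** *Consider locations as in Theorem 2 and data generated by (6). Suppose that one type of source is diffuse on $\mathcal T$ and has isotropic kernels there, with profiles $\eta_1,\dots,\eta_p$ of which no two are proportional on $(0,\max_{i,j}W_{ij})$. Then, for every compatible $\tilde\Theta$, the matrix $I_p-\tilde\Theta$ is obtained from $I_p-\Theta$ by permuting and rescaling rows. If the directed graph of $\Theta$ is acyclic, then $\Theta$ is identifiable.*

Three locations in the plane therefore identify an acyclic causal graph and all its coefficients, for any number of variables and even against cyclic alternatives. For cyclic graphs, the remaining ambiguity is the one found by Lacerda et al. (2008) for independent errors, so the confounding adds none. For example, when $p=2$, both feedback coefficients are identifiable under the stability restriction $|\Theta_{12}\Theta_{21}|<1$.

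## 4 Estimation from a Single Realization

Spatial data usually consist of one map. Under stationarity, the translates of a small window supply the replication that is needed. On the grid $s\in\mathbb Z^d$, let

$$
\begin{gathered}
Y(s)=\beta Z(s)+U(s)+\epsilon(s),\\
Z(s)=G_Z(s)+\sum_ja_jk_0(s-x_j),\qquad U(s)=G_U(s)+\sum_jb_jh_0(s-x_j),
\end{gathered}\tag{7}
$$

where the sums are centered and the sources have a nonzero intensity $\lambda(a,b)\,dx\,da\,db$. The sources, the background and the noise are independent. We assume the following regularity conditions.

- **(R1)** $\sup_x\sum_{s\in\mathbb Z^d}\{|k_0(s-x)|+|h_0(s-x)|\}<\infty$.
- **(R2)** $\iint(a^2+b^2)e^{c(|a|+|b|)}\lambda\,da\,db<\infty$ for some $c>0$. The function $b\lambda(a,b)$ is locally absolutely continuous in $b$, and $\mathcal I=\iint_{\lambda>0} a^4\{\partial_b(b\lambda)\}^2/\lambda\,da\,db<\infty$.
- **(R3)** $(G_Z,G_U)$ is a stationary Gaussian field with absolutely summable covariances. The $\epsilon(s)$ are independent and identically distributed with a finite exponential moment.

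For example, (R1) holds for bounded integrable profiles, and (R2) holds for nondegenerate bivariate normal amounts.

Fix a window $s_1,\dots,s_n\in\mathbb Z^d$, and let $V(s)\in\mathbb R^{2n}$ collect the values of $Z$ and $Y$ at $s+s_1,\dots,s+s_n$. We observe $V(s)$ for $s$ in a cube of $N$ grid points. For a polynomial $P(z,y)$, define $\hat m(P)$ by expanding $|z|^4P(z,y)$ and replacing each monomial by the corresponding joint cumulant of the empirical distribution of the $V(s)$.

Let $\varphi$ be the vector of all monomials in $(z,y)$ of degree at most $L$. Put

$$\hat M=\hat m(\varphi\varphi^{\mathsf T}),\qquad \hat g_Z=\hat m(z\cdot\nabla_y\varphi),\qquad \hat g_Y=\hat m(y\cdot\nabla_y\varphi),$$

and define

$$\hat\beta=\frac{\hat g_Z^{\mathsf T}(\hat M+N^{-1/4}I)^{-1}\hat g_Y}{\hat g_Z^{\mathsf T}(\hat M+N^{-1/4}I)^{-1}\hat g_Z},$$

with $\hat\beta=0$ if this expression is undefined.

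**Theorem 5.** *Consider data generated by (7) under (R1)–(R3), and suppose that the window satisfies the condition of Theorem 1(i) with $\Delta=I_n$. If $N\to\infty$, $L\to\infty$ and $L\log L=o(\log N)$, then $\hat\beta\to\beta$ in probability.*

The estimator has the form of two-stage least squares and requires no estimate of the kernels or of the source distribution. In the setting of Theorem 2, the window can be three corners of one grid cell. The grid is never refined. There is no conflict with the impossibility result of Huang (2026), because the information comes from cumulants of order four and higher under the structure (7). We do not establish a rate of convergence, and it may be slow.

## 5 Gaussian Matérn Covariance Models

We finally turn to the Gaussian model of Tang, Li and Li (2026). There $Y=\beta Z+U+\epsilon$ with $\epsilon\sim\mathcal N(0,\sigma_\epsilon^2I_n)$, and $(U,Z)$ is centered Gaussian with a positive definite covariance matrix given by

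$$
\begin{gathered}
(\Sigma_{UU})_{ij}=\sigma_U^2C(\psi_U;W_{ij}),\qquad(\Sigma_{ZZ})_{ij}=\sigma_Z^2C(\psi_Z;W_{ij}),\\
(\Sigma_{UZ})_{ij}=\rho\sigma_U\sigma_ZC(\psi_{UZ};W_{ij}).
\end{gathered}\tag{8}
$$

Here $C(\psi;w)=2^{1-\nu}(w/\phi)^\nu K_\nu(w/\phi)/\Gamma(\nu)$ for $\psi=(\phi,\nu)$. In the *full* model, all three ranges and all three smoothness parameters are unknown. In the *parsimonious* model, there is one unknown range and $\nu_{UZ}=(\nu_U+\nu_Z)/2$.

**Theorem 6.** *Consider $n\geq2$ locations with exactly $q$ distinct positive distances, and Gaussian data generated by (8).*

*(i) In the parsimonious model, if $\nu_U\ne\nu_Z$ and $q\ge2$, then all parameters are identifiable.*

*(ii) In the parsimonious model, $\beta$ is not identifiable if $\nu_U=\nu_Z$. It is also not identifiable if $q=1$, $\rho\ne0$ and $\sigma_\epsilon>0$.*

*(iii) In the full model, if $\rho\ne0$, $\psi_{UZ}\ne\psi_Z$ and $q\ge6$, then all parameters are identifiable.*

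Part (i) proves the conjecture and also removes the requirement $\rho\ne0$. Any three locations suffice unless they form an equilateral triangle, and by (ii) this exception is real. By (iii), four locations in general position identify the full model. The proof uses the variation diminishing property of the Laplace transform (Karlin, 1968) to reduce the linear independence of Bessel functions to counting zeros of elementary functions.

# Supplementary Material

Section A1 contains three basic lemmas. Sections A2–A5 prove the results of §3.1–§3.4 in order, §A6 treats the estimator, and §A7 treats the Gaussian models. A tilde marks a quantity from a competing model, and $\mathcal H^r$ denotes $r$-dimensional Hausdorff measure. We repeatedly use the fact that the zero set of a nonzero real analytic function on a connected open set is Lebesgue null.

## A1 Technical details for §2

### A1.1 The identified part of the Lévy measure

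Under (1) and (2), the vector $(Z,BZ+U)$ is infinitely divisible. Its Lévy measure $\Pi$ is the image of $\Lambda$ under $(x,a,b)\mapsto(ak(x),\,aBk(x)+bh(x))$, with the origin removed. An infinitely divisible distribution determines its Gaussian covariance, Lévy measure and drift uniquely (Sato, 1999, Theorem 8.1).

**Lemma A1.** *The distribution of $(Z,Y)$ determines the restriction of $\Pi$ to $\{(z,y):z\ne0\}$.*

*Proof.* The characteristic function of $(Z,Y)$ is $e^{\Psi(s,t)}\Phi_\epsilon(t)$, where $\Psi$ is the Lévy–Khintchine exponent of $(Z,BZ+U)$. Dividing by its nonzero value at $(0,t)$ removes $\Phi_\epsilon$. Taking continuous logarithms, two models with the same observed distribution satisfy

$$\Psi(s,t)+\tilde\Psi(0,t)=\tilde\Psi(s,t)+\Psi(0,t).$$

Both sides are Lévy–Khintchine exponents on $\mathbb R^{2n}$. On each side, the second term has its Lévy measure on $\{z=0\}$. Uniqueness gives $\Pi=\tilde\Pi$ on $\{z\ne0\}$. ∎

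### A1.2 A dimension bound

**Lemma A2.** *Let $F$ be a continuously differentiable map on an open subset of a Euclidean space, and let $\mathcal H^r(S)=0$. Then $DF$ has rank less than $r$ at almost every point of $F^{-1}(S)$.*

*Proof.* Near a point where the rank is at least $r$, some $r$ coordinates of $F$ form a submersion into $\mathbb R^r$. The corresponding projection of $S$ is Lebesgue null, and the preimage of a null set under a submersion is null. Countably many such neighborhoods cover the set where the rank is at least $r$. ∎

For locally Lipschitz kernels $\tilde h^{(1)},\dots,\tilde h^{(p)}$ on a source space $\tilde{\mathcal X}$, let

$$\tilde{\mathcal V}=\{(b_1\tilde h^{(1)}(x),\dots,b_p\tilde h^{(p)}(x)):x\in\tilde{\mathcal X},\ b\in\mathbb R^p\}\subset(\mathbb R^n)^p.$$

For model (2), we take $p=2$ and the kernels $\tilde k,\tilde h$. Let $E_l$ be the projection that keeps the $l$th block and sets the others to zero.

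**Lemma A3.** *Let $F$ be continuously differentiable from an open subset of $\mathbb R^{d+p}$ to $(\mathbb R^n)^p$. For every $l$, the matrix $(DF,\ E_lF)$ has rank at most $d+p$ at almost every point of $F^{-1}(\tilde{\mathcal V})$.*

*Proof.* The set $\tilde{\mathcal V}$ is a countable union of Lipschitz images of compact subsets of $\mathbb R^{d+p}$. Hence $\mathcal H^{d+p+1}(\tilde{\mathcal V})=0$. It is also invariant under the map $S_c$ that multiplies the $l$th block by $c>0$.

Define $\hat F(\omega,c)=S_cF(\omega)$. Then $\hat F$ maps $F^{-1}(\tilde{\mathcal V})\times(0,\infty)$ into $\tilde{\mathcal V}$. Its Jacobian is $S_c\,(DF,\ c^{-1}E_lF)$, whose rank equals that of $(DF,\ E_lF)$ for every $c$. Lemma A2 and Fubini's theorem give the result. ∎

## A2 Technical details for §3.1

### A2.1 Proof of Theorem 1

Write

$$F(x,a,b)=(z,w)=\big(ak(x),\ bh(x)+a\Delta k(x)\big).$$

For $ab\ne0$, we claim that

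$$\operatorname{rank}\big(DF,\ (0,w)\big)=\operatorname{rank}J_\Delta(x). \tag{A1}$$

Apply the invertible map $(z',w')\mapsto(z',w'-\Delta z')$ to each column. The columns become $(aDk,\,bDh)$, $(k,0)$, $(0,h)$ and $(0,\,bh+a\Delta k)$. Divide the upper rows by $a$ and the lower rows by $b$. Elementary column operations then give $J_\Delta(x)$, which proves (A1).

*Proof of (i).* Suppose that $\tilde B=B-\Delta$ is compatible. The measure $\tilde\Pi$ is carried by $\{(z,y):(z,y-\tilde Bz)\in\tilde{\mathcal V}\}$. By Lemma A1, $F(x,a,b)\in\tilde{\mathcal V}$ for $\Lambda$-almost every source with $ak(x)\ne0$.

By continuity, $J_\Delta$ has rank $d+3$ on a nonempty open set $O\subset\mathcal X_0$, and in particular $k\ne0$ on $O$. Since the sources are diffuse, the set $\{x\in O,\ ab\ne0,\ \lambda>0\}$ has positive Lebesgue measure. Almost all of its points lie in $F^{-1}(\tilde{\mathcal V})$. By (A1), this contradicts Lemma A3 with $p=l=2$. ∎

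*Proof of (ii).* Since $Y=(B-\Delta)Z+(U+\Delta Z)+\epsilon$, it suffices to represent $(Z,U+\Delta Z)$ in the form (2). Its background is a linear transformation of $G$, and any change in compensation is absorbed into the mean. Its sources contribute $F(x,a,b)$. Those with $\Delta k(x)=0$ already have the required form, and we keep them.

Almost all other sources lie in the open set $O'=\{\Delta k(x)\ne0,\ ab\ne0,\ w\ne0\}$. On this set, consider the analytic map

$$R(x,a,b)=(z/|z|,\ w/|w|).$$

The derivative of the normalization has kernel spanned by $(z,0)$ and $(0,w)$. Also, $(z,w)=a\,\partial_aF+b\,\partial_bF$ lies in the column space of $DF$. Therefore

$$\operatorname{rank}DR=\operatorname{rank}\big(DF,\ (0,w)\big)-2\le d.$$

By analyticity, this rank is locally constant outside a closed null subset of $O'$. By the constant rank theorem, almost all of $O'$ can be partitioned into countably many measurable pieces, each of which is mapped by $R$ into one chart of a smooth manifold of dimension at most $d$.

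Introduce a new type of source for each piece. Parametrize its chart as $(\tilde k(\xi),\tilde h(\xi))$, adding idle coordinates so that $\xi$ ranges over an open subset of $\mathbb R^d$. Relabel the source $(x,a,b)$ as $(\xi,|z|,|w|)$, where $\xi$ is the coordinate of $R(x,a,b)$. The relabeled points form a Poisson process, and each still contributes $(z,w)$. This is a representation of the form (2). ∎

### A2.2 Proof of Proposition 1

The product of two unit spheres in $\mathbb R^n$ has dimension $2n-2\le d$. Cover it by finitely many charts, and relabel the sources of $(Z,U+\Delta Z)$ as in the last paragraph. If exactly one of $z$ and $w$ vanishes, give it a fixed direction and the amount zero. If both vanish, discard the source. Hence $B-\Delta$ is compatible for every $\Delta\in\mathcal B$. ∎

### A2.3 A remark on sources with arbitrary footprints

Enlarge (2), for both the true and the competing models, by a further independent Poisson family of sources. This family may have any measurable source space and any measurable kernels. We require only that its intensity has the form $\Lambda_1(dx,da)\,\lambda_1(x,a,b)\,db$. Theorem 1(i), and hence Theorem 2, remains true.

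To see this, choose a point with $x\in O$ and $ab\ne0$ in the support of $\lambda\,dx\,da\,db$. By (A1), $F$ embeds a neighborhood of that point onto a continuously differentiable manifold $\mathcal M\subset\{z\neq0,\ w\neq0\}$, to which $(0,w)$ is nowhere tangent.

For an added source of the competing model, vary $b$ while fixing $(x,a)$. The point $(a\tilde k(x),b\tilde h(x))$ moves along a line whose direction is proportional to $(0,w)$ at any intersection with $\mathcal M$. Each intersection is therefore isolated, and there are at most countably many. Thus the added sources give no mass to $\mathcal M$, and the proof of Theorem 1(i) applies on this neighborhood.

## A3 Technical details for §3.2

### A3.1 Proof of Theorem 2

We first establish two lemmas, for locations as in Theorem 2.

**Lemma A4.** *If $k$ has the form (4), then $(k(x),Dk(x))$ has rank $d+1$ at every $x\in\mathcal T$.*

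*Proof.* Suppose that $ck(x)+Dk(x)\xi=0$. With $r_i=|x-s_i|$, this says that

$$\xi\cdot(x-s_i)=c\,r_i\,\kappa(r_i)/|\kappa'(r_i)|\qquad(1\le i\le n).$$

The right sides are all nonnegative or all nonpositive. If $\xi\ne0$, all locations lie in a closed half-space whose boundary contains $x$. This is impossible, because $x$ is interior to their convex hull. Hence $\xi=0$, and then $c=0$. ∎

**Lemma A5.** *Let $u$ be positive and continuously differentiable on $(0,\infty)$.*

*(i) If $i\neq j$, $c_i\neq0$ and $c_iu(|x-s_i|)=c_ju(|x-s_j|)$ on $\mathcal T$, then $u$ is constant on $(0,\max_lW_{il})$.*

*(ii) If this equality holds for all $i,j$, and $u$ is not constant on $(0,\max_{i,j}W_{ij})$, then $c_1=\dots=c_n=0$.*

*Proof.* Take gradients in (i). Off the line through $s_i$ and $s_j$, the vectors $x-s_i$ and $x-s_j$ are linearly independent, so $u'(|x-s_i|)=0$. Since $d\ge2$, this extends by continuity to all of $\mathcal T$. The set $\mathcal T$ is connected, and its closure contains all the locations. Thus $|x-s_i|$ takes every value in $(0,\max_lW_{il})$, which proves (i).

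In (ii), if one coefficient is nonzero, then all are, because $u>0$. Applying (i) with $s_i$ an endpoint of a longest distance gives a contradiction. ∎

*Proof of Theorem 2.* By Lemma A4, $J_\Delta$ has rank $d+1+\operatorname{rank}(h,\Delta k)$ on $\mathcal T$. By Theorem 1(i), it suffices to show that

$$h_j(x)\{\Delta k(x)\}_i=h_i(x)\{\Delta k(x)\}_j\qquad(x\in\mathcal T;\ 1\le i,j\le n) \tag{A2}$$

implies $\Delta=0$. If $\Delta$ is diagonal, this is Lemma A5(ii) with $u=\kappa/\eta$ and $c_i=\Delta_{ii}$. This proves (i).

For (ii), define $k$ and $h$ by (4) on the whole connected set $\mathbb R^d\setminus\{s_1,\dots,s_n\}$. Identity (A2) extends to this set by analyticity. Fix $i\ne l$. Since $n\ge d+1\ge3$, we can choose $j\notin\{i,l\}$. Collecting the terms in $k_l$ gives

$$A(x)\,\kappa(|x-s_l|)=A_1(x),\qquad A=\Delta_{il}h_j-\Delta_{jl}h_i,$$

where $A$ and $A_1$ are analytic in a full neighborhood of $s_l$.

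Suppose that $A$ does not vanish identically near $s_l$. Then its restriction to some line through $s_l$ does not vanish identically either. On that line, $\kappa(|t|)$ is a ratio of analytic functions, contrary to the singularity of $\kappa$. Hence $A=0$ near $s_l$, and therefore on $\mathcal T$. Since $\eta'<0$, Lemma A5(i) gives $\Delta_{il}=0$. Thus $\Delta$ is diagonal, and the first part gives $\Delta=0$. ∎

### A3.2 A remark on Matérn profiles

Take $\phi=1$. The function $r^\mu K_\mu(r)$ is positive and analytic on $(0,\infty)$, with derivative $-r^\mu K_{\mu-1}(r)<0$. The series for $K_\mu$ (DLMF, 10.27.4 and 10.31.1) give

$$|t|^\mu K_\mu(|t|)=A_1(t)+A_2(t)\,e(t),$$

where $A_1$ and $A_2\not\equiv0$ are meromorphic at zero. Here $e(t)=|t|^{2\mu}$ if $\mu$ is not an integer, and $e(t)=\log|t|$ if it is. In neither case does $e$ agree with a meromorphic function on both sides of zero, so the profile is singular. Profiles with different $(\phi,\nu)$ are not proportional, since (3) behaves like a multiple of $r^{\mu-1/2}e^{-r/\phi}$ at infinity.

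## A4 Technical details for §3.3

### A4.1 Preliminary lemmas

We work under the conditions of Theorem 3 and fix a location $i$. Let $z_j=a_jk(x_j)$, and let $\ell(z)$ be the sum of the coordinates of $z$. For $\theta\in\mathbb R$, define measures on $[0,\infty)^n$ by

$$Q_\theta(A)=E\big[e^{\mathrm i\theta(U_i+\epsilon_i)}1_A(Z)\big],\qquad \Pi_\theta(A)=\int1_{A\setminus\{0\}}(ak(x))\,e^{\mathrm i\theta bh_i(x)}\,d\Lambda.$$

The second is finite on sets bounded away from zero. We have $|\Pi_\theta|\le\Pi_0$, and $\int\min(1,\ell)\,d\Pi_0<\infty$ because $\sum_j z_j$ converges. Also $Q_\theta\ne0$, since its total mass is a nonvanishing characteristic function.

We use the multivariate Mecke formula (Last and Penrose, 2017, Theorem 4.4). For a Poisson process $\mathcal P=\{p_j\}$ with intensity $\Lambda$, and for nonnegative or integrable $T$, it states that

$$E\sum_{j_1,\dots,j_m\ \text{distinct}}T(p_{j_1},\dots,p_{j_m};\mathcal P)=\int E\,T(p_1,\dots,p_m;\mathcal P+\delta_{p_1}+\dots+\delta_{p_m})\,d\Lambda^m.$$

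Since $\ell(Z)=\sum_j\ell(z_j)$, the case $m=1$ gives

$$\ell\,Q_\theta=(\ell\,\Pi_\theta)*Q_\theta. \tag{A3}$$

The next lemma is a factorial moment expansion in the sense of Błaszczyszyn (1995). For a function $H$, put

$$D_mH(w_1,\dots,w_m)=\sum_{S\subset\{1,\dots,m\}}(-1)^{m-|S|}H\Big(\sum_{j\in S}w_j\Big).$$

Define $\gamma_0[H,\theta]=H(0)\delta_0$ and, for $m\ge1$,

$$\gamma_m[H,\theta](A)=\frac1{m!}\int1_A(w_1+\dots+w_m)\,D_mH(w_1,\dots,w_m)\prod_{j=1}^m\Pi_\theta(dw_j).$$

**Lemma A6.** *Let $H$ be analytic on a neighborhood of $[0,\infty)^n$. Then $\gamma=\sum_{m\ge0}\gamma_m[H,\theta]$ converges in total variation on each simplex $S_R=\{z\geq0:\ell(z)\le R\}$, and $HQ_\theta=\gamma*Q_\theta$. The convergence is uniform in $\theta$, and uniform over functions $H$ that are holomorphic and uniformly bounded on a fixed complex neighborhood of $S_R$.*

*Proof.* We have

$$D_mH(w_1,\dots,w_m)=\int_{[0,1]^m}H^{(m)}\Big(\sum_jt_jw_j\Big)[w_1,\dots,w_m]\,dt.$$

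Cauchy's estimates give $|D_mH|\le C^{m+1}m!\prod_j\ell(w_j)$ whenever $\sum_jw_j\in S_R$. For $m\geq1$ and $\tau>0$, it follows that

$$\frac1{m!}\int1_{S_R}\Big(\sum_jw_j\Big)|D_mH|\,d\Pi_0^m\le Ce^{\tau R}\Big(C\int\ell e^{-\tau\ell}\,d\Pi_0\Big)^m. \tag{A4}$$

By dominated convergence, the last bracket is at most $1/2$ for large $\tau$. This proves the convergence claims.

For any finite set $S'$ of sources, Möbius inversion gives $H(\sum_{j\in S'}z_j)=\sum_{S\subset S'}D_{|S|}H(z_j:j\in S)$. By (A4) and the Mecke formula, the sum of the absolute values over all finite $S$ is integrable on $\{Z\in S_R\}$. Letting $S'$ increase to the set of all sources gives

$$H(Z)=\sum_{S\text{ finite}}D_{|S|}H(z_j:j\in S).$$

Multiply by $e^{\mathrm i\theta(U_i+\epsilon_i)}1_A(Z)$, with $A\subset S_R$, and apply the Mecke formula to each value of $|S|$. This gives $HQ_\theta=\gamma*Q_\theta$. ∎

**Lemma A7.** *There is a Borel set $\mathcal C$, not containing zero, that carries $\Pi_0$ and satisfies $\Pi_0^{*m}(\mathcal C)=0$ for all $m\ge2$.*

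*Proof.* Let $T(x)$ be the column space of $(k(x),Dk(x))$, and let $r$ be its largest dimension. Then $r\le d+1<n$. By analyticity, the dimension equals $r$ on an open set $\mathcal X'$ with null complement. The set $\mathcal C=\{ak(x):a>0,\ x\in\mathcal X'\}$ carries $\Pi_0$. By the constant rank theorem it is a countable union of $r$-dimensional manifolds, so $\mathcal H^{r+1}(\mathcal C)=0$.

The Jacobian of $(x,a,x',a')\mapsto ak(x)+a'k(x')$ has column space $T(x)+T(x')$. The vectors $k(x')$ span $\mathbb R^n$, because $k_1,\dots,k_n$ are linearly independent. The rank is therefore at least $r+1$ somewhere, and hence almost everywhere. Lemma A2 and the absolute continuity of $\Lambda$ give $\Pi_0^{*2}(\mathcal C-z)=0$ for every $z$. Fubini's theorem gives the claim for all $m\ge2$. ∎

**Lemma A8.** *The convolution of two nonzero, locally finite complex measures on $[0,\infty)^n$ is nonzero.*

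*Proof.* The theorem of supports states that, for compactly supported distributions, the convex hull of the support of a convolution is the sum of the convex hulls of the two supports (Hörmander, 1990, Theorem 4.3.3). Let $\alpha_1$ and $\alpha_2$ be the minima of $\ell$ on the two supports, and restrict both measures to $S_R$ with $R>\alpha_1+\alpha_2$. The convolution of the restrictions has a point of support with $\ell=\alpha_1+\alpha_2$. It agrees with the original convolution on $\{\ell<R\}$. ∎

### A4.2 Proof of Theorem 3

Consider a competing model, and put $g(z)=f_i(z_i)-\tilde f_i(z_i)$, where in this formula $z_i$ is the $i$th coordinate of $z$. The competing exposure has the same distribution as $Z$. By Lévy–Khintchine uniqueness, it too is the plain sum of its source contributions, and $\tilde\Pi_0=\Pi_0$. Hence (A3) also holds for the competing model. Equality of the observed distributions gives $\tilde Q_\theta=e^{\mathrm i\theta g}Q_\theta$.

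First, we isolate the contribution of a single source. Write $\gamma_m=\gamma_m[e^{\mathrm i\theta g},\theta]$ and $\gamma=\sum_m\gamma_m$, so that $\gamma_0=\delta_0$. By Lemma A6, $\tilde Q_\theta=\gamma*Q_\theta$. Multiply this identity by the linear function $\ell$, and use (A3) for both models:

$$(\ell\,\tilde\Pi_\theta)*\gamma*Q_\theta=(\ell\gamma)*Q_\theta+\gamma*(\ell\,\Pi_\theta)*Q_\theta.$$

By Lemma A8 we may cancel $Q_\theta$, which leaves

$$\ell\gamma=\gamma*\{\ell\,(\tilde\Pi_\theta-\Pi_\theta)\}.$$

Restrict both sides to $\mathcal C$. By Lemma A7, every term involving two or more sources vanishes there, while the terms involving one source are carried by $\mathcal C$. Hence $\ell\gamma_1=\ell\,(\tilde\Pi_\theta-\Pi_\theta)$. Substituting this back gives

$$\ell\sum_{m\ge2}\gamma_m=\Big(\sum_{m\ge1}\gamma_m\Big)*(\ell\gamma_1). \tag{A5}$$

Second, we let $\theta\to0$. For $m\ge1$, we have $\gamma_m=\mathrm i\theta\,\gamma_m[H_\theta,\theta]$, where $H_\theta=(e^{\mathrm i\theta g}-1)/(\mathrm i\theta)$. These functions converge to $g$ uniformly on a complex neighborhood of each $S_R$. By (A4), the right side of (A5) has total variation $O(\theta^2)$ on $S_R$. Dividing by $\mathrm i\theta$ and using dominated convergence gives $\ell\sum_{m\ge2}\gamma_m[g,0]=0$.

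These measures have no mass at zero, so $\sum_{m\geq2}\gamma_m[g,0]=0$. Lemma A6 with $H=g$ then gives $gQ_0=(g\Pi_0)*Q_0$. By the Mecke formula, this means that

$$E\Big[\Big\{g(Z)-\sum_jg(z_j)\Big\}1_A(Z)\Big]=0\quad\text{for every bounded Borel set }A. \tag{A6}$$

Third, suppose that $f_i-\tilde f_i$ is not linear. Its second derivative is analytic and not identically zero, so it has a strict sign on some interval $(0,\delta)$. Say that it is positive; the other case is symmetric. Since $g(0)=0$, the difference in braces in (A6) is nonnegative on $\{\ell(Z)<\delta\}$, and it is positive there whenever at least two sources are present.

By (c), both $P\{\ell(Z)<\delta/3\}$ and $\Pi_0\{\ell<\delta/3\}$ are positive. The Mecke formula with $m=2$ then shows that, with positive probability, $\ell(Z)<\delta$ and at least two sources are present. This contradicts (A6). Hence $f_i-\tilde f_i$ is linear.

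Finally, write $f(z)-\tilde f(z)=\Delta z$ with $\Delta$ diagonal. The pair $(Z,\,Y-\tilde f(Z))$ follows (1) with coefficient $\Delta$ in the true model and coefficient zero in the competing model. If the rank condition holds for every nonzero diagonal matrix, Theorem 1(i) gives $\Delta=0$. ∎

## A5 Technical details for §3.4

*Proof of Theorem 4.* We let $p\times p$ matrices act blockwise on $(\mathbb R^n)^p$. Put

$$v(x,b)=(b_1h^{(1)}(x),\dots,b_ph^{(p)}(x)),\qquad T=(I_p-\tilde\Theta)(I_p-\Theta)^{-1}.$$

The two models give the same Lévy measure for the observed vector. Hence $Tv(x,b)\in\tilde{\mathcal V}$ for $\Lambda$-almost every source with $v\neq0$.

Fix an index $q$ and let $M=T^{-1}E_qT$. By Lemma A4, $Dv$ has rank $d+p$ when $x\in\mathcal T$ and all $b_l\ne0$. Lemma A3, applied to $F=Tv$, shows that $Mv$ lies in the column space of $Dv$. This holds for almost every $x\in\mathcal T$ and, for each such $x$, on a set of $b$ of positive measure. At these points there are scalars $c_l$ and a common vector $\xi\in\mathbb R^d$ such that

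$$\sum_mM_{lm}b_mh^{(m)}=c_lh^{(l)}+b_l\,Dh^{(l)}\xi\qquad(1\le l\le p). \tag{A7}$$

Fix such an $x$. By Lemma A4, there are matrices $R_l$ with $R_lh^{(l)}=0$ and $R_lDh^{(l)}=I_d$. Applying them to (A7) gives

$$\xi=\sum_{m\ne l}\frac{b_m}{b_l}\,M_{lm}R_lh^{(m)}\qquad(1\le l\le p).$$

The functions $b_m/b_l$, $m\ne l$, are linearly independent on any set of positive measure. Equating the expressions for two different values of $l$ shows that all their coefficients vanish. Thus $\xi=0$.

A set of $b$ of positive measure spans $\mathbb R^p$. Hence (A7) now shows that $M_{lm}h^{(m)}(x)$ is a multiple of $h^{(l)}(x)$. By continuity, this holds for all $x\in\mathcal T$. Lemma A5(ii), with $u=\eta_m/\eta_l$, gives $M_{lm}=0$ for $m\ne l$.

So $M$ is diagonal. It is also the product of the $q$th column of $T^{-1}$ and the $q$th row of $T$, both of which are nonzero. That row must therefore have exactly one nonzero entry. Since $q$ is arbitrary and $T$ is invertible, $T$ permutes and rescales rows.

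Let row $l$ of $I_p-\tilde\Theta$ be a multiple of row $\sigma(l)$ of $I_p-\Theta$. The diagonal of $I_p-\tilde\Theta$ consists of ones, so $(I_p-\Theta)_{\sigma(l),l}\ne0$ for every $l$. A nontrivial cycle of the permutation $\sigma$ would give a directed cycle in the graph of $\Theta$. In the acyclic case, $\sigma$ is therefore the identity, and the unit diagonals force $T=I_p$. ∎

## A6 Technical details for §4

### A6.1 Preliminary lemmas

Let $k$, $h$ and $\Pi$ refer to the window, and define the measure $m=|z|^4\,\Pi$. By (R1) and (R2), $m$ is finite and has an exponential moment. We write $m(P)=\int P\,dm$.

Every monomial of $|z|^4P$ has degree at least four and contains a coordinate of $z$. The Gaussian background and the independent noise contribute nothing to the corresponding cumulant of $V(0)$, which therefore equals the integral of that monomial against $\Pi$. Thus $m(P)$ is the population version of $\hat m(P)$.

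The next two lemmas compare two quantities of the kind used by Huber (1964) to define Fisher information. The first is finite and the second is infinite.

**Lemma A9.** *For every polynomial $P$, we have $m\{(y-\beta z)\cdot\nabla_yP\}^2\le\mathcal I_0\,m(P^2)$, where $\mathcal I_0=\mathcal I\int|k(x)|^4dx$.*

*Proof.* At $(z,y)=(ak,\ \beta ak+bh)$, we have $(y-\beta z)\cdot\nabla_yP=b\,\partial_bP$. Integration by parts in $b$ gives

$$m\{(y-\beta z)\cdot\nabla_yP\}=-\iiint a^4|k(x)|^4\,P\,\partial_b(b\lambda)\,db\,da\,dx.$$

There are no boundary terms, because by (R2) both $Pb\lambda$ and its derivative are integrable in $b$ for almost every $a$. Also, $\partial_b(b\lambda)=0$ almost everywhere on $\{\lambda=0\}$. The Cauchy–Schwarz inequality completes the proof. ∎

**Lemma A10.** *For every $K>0$, there is a polynomial $P$ with $m(z\cdot\nabla_yP)^2>K\,m(P^2)$.*

*Proof.* Otherwise, the Riesz representation theorem gives $\sigma\in L^2(m)$ such that

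$$m(z\cdot\nabla_yP)=m(\sigma P) \tag{A8}$$

for all polynomials $P$. Substitute $P(v)=e^{\mathrm i\theta\cdot v}$ into the difference of the two sides. Because $m$ has an exponential moment, the result is analytic in $\theta$ on a complex neighborhood of $\mathbb R^{2n}$. All its derivatives at zero vanish by (A8), so it is identically zero. By Fourier inversion, (A8) holds for smooth functions of compact support. By mollification, it holds for continuously differentiable functions of compact support.

Choose $x$ at which the rank condition holds, and $(a,b)$ in the support of $\lambda\,da\,db$ with $ab\ne0$. The calculation for (A1) shows that $(x,a,b)\mapsto(ak,\ \beta ak+bh)$ embeds a neighborhood of this point onto a manifold $\mathcal M$, and that $(0,z)$ is not tangent to $\mathcal M$ at the image point $v_0$. Every relative neighborhood of $v_0$ in $\mathcal M$ has positive $m$-measure.

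There is therefore a continuously differentiable function $\zeta$ near $v_0$ that vanishes on $\mathcal M$ and satisfies $z\cdot\nabla_y\zeta>0$. Let $\chi\ge0$ be a smooth cutoff supported in this neighborhood, with $\chi(v_0)>0$. Apply (A8) to $\delta\chi\arctan(\zeta/\delta)$ and let $\delta\downarrow0$. The right side tends to zero. By dominated convergence, the left side tends to

$$\int_{\{\zeta=0\}}\chi\;z\cdot\nabla_y\zeta\;dm>0,$$

which is a contradiction. ∎

**Lemma A11.** *Let $M$, $g_Z$ and $g_Y$ be defined with $m$ in place of $\hat m$. With probability tending to one, $\|\hat M-M\|$, $|\hat g_Z-g_Z|$ and $|\hat g_Y-g_Y|$ are all at most $N^{-1/3}$.*

*Proof.* Let each of $X_1,\dots,X_r$ be either $Z$ or $Y$, with $r\ge2$. Then

$$\sum_{t_2,\dots,t_r\in\mathbb Z^d}\big|\operatorname{cum}\{X_1(0),X_2(t_2),\dots,X_r(t_r)\}\big|\le C^rr!. \tag{A9}$$

For the background and the noise, this follows from (R3). For the sources, put $e=(1+|\beta|)|k_0|+|h_0|$. Their contribution is at most

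$$\int e(x)\,dx\ \Big\{\sup_x\sum_te(t-x)\Big\}^{r-1}\iint(|a|+|b|)^r\lambda\,da\,db,$$

which has the required size by (R1) and (R2).

Consider a monomial $V^\alpha$ of degree $r\le2L+4$. The formula expressing moments through cumulants gives $|EV(0)^\alpha|\le(Cr)^{2r}$. It also writes $\operatorname{cov}\{V(0)^\alpha,V(s)^\alpha\}$ as a sum over at most $(2r)^{2r}$ partitions, each having a block that meets both factors. Sum the cumulant of one such block over $s$, and bound the other blocks using (A9) and the finiteness of the means. This gives

$$\sum_s|\operatorname{cov}\{V(0)^\alpha,V(s)^\alpha\}|\le(Cr)^{4r}.$$

There are at most $(2L+5)^{2n}$ such monomials, and $L^{O(L)}=N^{o(1)}$. By Chebyshev's inequality, with probability tending to one, all these sample moments have errors at most $N^{-2/5}$.

A cumulant of order $r$ is a sum of at most $r^r$ products of moments. The coefficients are at most $r!$, and the orders in each product add up to $r$. All the sample cumulants therefore have errors at most $N^{-2/5+o(1)}$. Since the length of $\varphi$ is $N^{o(1)}$, the lemma follows. ∎

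### A6.2 Proof of Theorem 5

Put $\delta=N^{-1/4}$ and work on the event of Lemma A11. Since $M$ is positive semidefinite, for large $N$ we have

$$\tfrac12(M+\delta I)\preceq\hat M+\delta I\preceq2(M+\delta I).$$

Define $\|w\|_*^2=w^{\mathsf T}(\hat M+\delta I)^{-1}w$. The Cauchy–Schwarz inequality gives

$$|\hat\beta-\beta|\le\|\hat g_Y-\beta\hat g_Z\|_*\big/\|\hat g_Z\|_*.$$

Replacing $\hat g_Y$ and $\hat g_Z$ by $g_Y$ and $g_Z$ changes each norm by $O(N^{-1/3}\delta^{-1/2})=o(1)$. Moreover,

$$w^{\mathsf T}(M+\delta I)^{-1}w=\sup_{\theta\ne0}\frac{(\theta^{\mathsf T}w)^2}{m\{(\theta^{\mathsf T}\varphi)^2\}+\delta|\theta|^2}.$$

For $w=g_Y-\beta g_Z$, this is at most $\mathcal I_0$ by Lemma A9. For $w=g_Z$, insert the fixed polynomial from Lemma A10. Since $L\to\infty$ and $\delta\to0$, the supremum eventually exceeds any given $K$. Thus the numerator of the bound stays bounded, while the denominator diverges. ∎

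## A7 Technical details for §5

### A7.1 Linear independence of Matérn functions

The integral representation of $K_\nu$ (DLMF, 10.32.10) gives

$$C(\phi,\nu;w)=\int_0^\infty e^{-w^2/(4t)}\,\frac{t^{\nu-1}e^{-t/\phi^2}}{\Gamma(\nu)\phi^{2\nu}}\,dt\qquad(w\ge0). \tag{A10}$$

We also use a standard consequence of Rolle's theorem: a nontrivial linear combination of $K$ distinct real exponentials has at most $K-1$ real zeros, counted with multiplicity. The following lemma is classical (Karlin, 1968), and we include its short proof.

**Lemma A12.** *Let $u$ be continuous and integrable on $(0,\infty)$, with at most $r$ zeros. Then $\int_0^\infty e^{-w^2/(4t)}u(t)\,dt$ vanishes for at most $r$ values of $w\ge0$.*

*Proof.* Suppose that it vanishes at distinct points $w_0,\dots,w_r$. Let $t_1,\dots,t_m$, with $m\le r$, be the points where $u$ changes sign. Choose a nontrivial combination $P(t)=\sum_{j=0}^m\alpha_je^{-w_j^2/(4t)}$ that vanishes at these points.

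As an exponential sum in $1/t$, $P$ has no other zeros, and it changes sign at each $t_j$. Thus $Pu$ has constant sign and only finitely many zeros. But $\int Pu=0$, which is a contradiction. ∎

**Lemma A13.** *Consider a nontrivial linear combination of $K$ Matérn functions with distinct parameters $(\phi,\nu)$. If the ranges are equal, it has at most $K-1$ zeros in $[0,\infty)$. For arbitrary ranges, it has at most two zeros when $K=2$, and at most six when $K=3$.*

*Proof.* By (A10) and Lemma A12, it suffices to bound the number of positive zeros of $u(t)=\sum_jc_jt^{\alpha_j}e^{\gamma_jt}$, where the pairs $(\alpha_j,\gamma_j)$ are distinct. We may assume that all $c_j\ne0$. The terms have different orders of growth at infinity, so $u\not\equiv0$.

If the $\gamma_j$ are equal, $u$ is a positive function times an exponential sum in $\log t$. It therefore has at most $K-1$ zeros.

If $K=2$, the zeros solve $\alpha\log t+\gamma t=\text{constant}$ with $(\alpha,\gamma)\ne(0,0)$. The derivative of the left side has at most one zero, so there are at most two solutions.

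If $K=3$, divide by the last term, so that $\alpha_3=\gamma_3=0$. Put $\alpha=\alpha_1-\alpha_2$ and $\gamma=\gamma_1-\gamma_2$, and define

$$u_1(t)=t^{1-\alpha_2}e^{-\gamma_2t}u'(t)=c_1(\alpha_1+\gamma_1t)t^{\alpha}e^{\gamma t}+c_2(\alpha_2+\gamma_2t).$$

Then $u_1''$ is $t^{\alpha-2}e^{\gamma t}$ times a polynomial of degree at most three. If $u$ had seven zeros, then $u_1$ would have six and $u_1''$ would have four. This would give, in turn, $u_1''\equiv0$, $u_1\equiv0$ and $u\equiv0$, a contradiction. ∎

### A7.2 Proof of Theorem 6

Let $\mathcal S$ be the set of entries of $W$, including zero, so that $|\mathcal S|=q+1$. Write $c=\rho\sigma_U\sigma_Z$.

In (i) and (iii), $|\mathcal S|\ge3$. Comparing $\operatorname{var}(Z)$ under the true and competing parameters, Lemma A13 with $K=2$ gives $\tilde\psi_Z=\psi_Z$ and $\tilde\sigma_Z=\sigma_Z$. Comparing $\operatorname{cov}(Y,Z)$ then gives

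$$(\beta-\tilde\beta)\sigma_Z^2C(\psi_Z;w)+c\,C(\psi_{UZ};w)-\tilde c\,C(\tilde\psi_{UZ};w)=0\qquad(w\in\mathcal S). \tag{A11}$$

In (i), all ranges now agree and $|\mathcal S|\ge3$. In (iii), $|\mathcal S|\ge7$. In both cases, Lemma A13 shows that all coefficients in (A11) vanish once terms with equal parameters are combined.

*Proof of (i).* Suppose that $\tilde\beta\ne\beta$. Since $\nu_{UZ}\ne\nu_Z$, the first term of (A11) can cancel only if $\tilde\nu_{UZ}=\nu_Z$, that is, $\tilde\nu_U=\nu_Z$. Under the competing parameters, the off-diagonal entries of $\operatorname{var}(Y-\beta Z)$ are then a fixed multiple of $C(\phi,\nu_Z;W_{ij})$. Under the true parameters, they equal $\sigma_U^2C(\phi,\nu_U;W_{ij})$. Since $q\ge2$ and $\nu_U\ne\nu_Z$, this contradicts Lemma A13. Hence $\tilde\beta=\beta$.

The same off-diagonal entries and Lemma A13 now identify $\nu_U$ and $\sigma_U$. The diagonal entries identify $\sigma_\epsilon$, and (A11) at $w=0$ identifies $\rho$. ∎

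*Proof of (ii).* If $\nu_U=\nu_Z$, then $(U+\delta Z,Z)$ follows the parsimonious model for every $\delta$. Thus $\beta-\delta$ is compatible.

Now suppose that $\nu_U\ne\nu_Z$, $c\ne0$ and $\sigma_\epsilon>0$, and that $w$ is the only positive distance. The function $r(\nu)=C(\phi,\nu;w)$ is positive and continuous. It is injective by Lemma A13 applied to $\{0,w\}$. Keep $\phi$, $\nu_Z$ and $\sigma_Z$, choose $\tilde\nu_U\ne\nu_U$ close to $\nu_U$, and set

$$\tilde c=c\,\frac{r(\nu_{UZ})-r(\nu_Z)}{r(\tilde\nu_{UZ})-r(\nu_Z)},\qquad\tilde\beta=\beta+\frac{c-\tilde c}{\sigma_Z^2}.$$

Then $\tilde\beta\ne\beta$, and both the diagonal and the off-diagonal entries of $\operatorname{cov}(Y,Z)$ are unchanged. Choose $\tilde\sigma_U^2$ to match the off-diagonal entries of $\operatorname{var}(Y)$, and then $\tilde\sigma_\epsilon^2$ to match its diagonal. Finally put $\tilde\rho=\tilde c/(\tilde\sigma_U\sigma_Z)$.

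All the new parameters tend to the true ones as $\tilde\nu_U\to\nu_U$. For $\tilde\nu_U$ close enough to $\nu_U$, the variances are therefore positive and the covariance matrix is positive definite. ∎

*Proof of (iii).* Since $c\ne0$ and $\psi_{UZ}\ne\psi_Z$, the second term of (A11) can cancel only if $\tilde\psi_{UZ}=\psi_{UZ}$ and $\tilde c=c$. It follows that $\tilde\beta=\beta$. The off-diagonal entries of $\operatorname{var}(Y-\beta Z)$ identify $\psi_U$ and $\sigma_U$, by Lemma A13 with $K=2$. Its diagonal then identifies $\sigma_\epsilon$, and $c$ identifies $\rho$. ∎

## References

Błaszczyszyn, B. (1995). Factorial moment expansion for stochastic systems. *Stochastic Process. Appl.* 56, 321–335.

Bolin, D. and Wallin, J. (2020). Multivariate type G Matérn stochastic partial differential equation random fields. *J. R. Statist. Soc. B* 82, 215–239.

Datta, A. and Stein, M. L. (2025). Consistent infill estimability of the regression slope between Gaussian random fields under spatial confounding. Preprint.

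DLMF. *NIST Digital Library of Mathematical Functions*. https://dlmf.nist.gov.

Dupont, E., Wood, S. N. and Augustin, N. H. (2022). Spatial+: a novel approach to spatial confounding. *Biometrics* 78, 1279–1290.

Geary, R. C. (1942). Inherent relations between random variables. *Proc. R. Irish Acad. A* 47, 63–76.

Georgiev, P., Theis, F. and Cichocki, A. (2005). Sparse component analysis and blind source separation of underdetermined mixtures. *IEEE Trans. Neural Networks* 16, 992–996.

Gilbert, B., Datta, A., Casey, J. A. and Ogburn, E. L. (2021). A causal inference framework for spatial confounding. arXiv:2112.14946.

Gneiting, T., Kleiber, W. and Schlather, M. (2010). Matérn cross-covariance functions for multivariate random fields. *J. Am. Statist. Assoc.* 105, 1167–1177.

Guan, Y., Page, G. L., Reich, B. J., Ventrucci, M. and Yang, S. (2023). Spectral adjustment for spatial confounding. *Biometrika* 110, 699–719.

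Higdon, D. (2002). Space and space-time modeling using process convolutions. In *Quantitative Methods for Current Environmental Issues*, 37–56. Springer.

Hörmander, L. (1990). *The Analysis of Linear Partial Differential Operators I*, 2nd ed. Springer.

Huang, X. (2026). The spatial confounding endgame: resolution, roughness, and the limits of effect estimation. arXiv:2611.38577.

Huber, P. J. (1964). Robust estimation of a location parameter. *Ann. Math. Statist.* 35, 73–101.

Karlin, S. (1968). *Total Positivity*, Vol. I. Stanford University Press.

Khot, A., Oprescu, M., Schröder, M., Kagawa, A. and Luo, X. (2025). Spatial deconfounder: interference-aware deconfounding for spatial causal inference. arXiv:2510.08762.

Lacerda, G., Spirtes, P., Ramsey, J. and Hoyer, P. O. (2008). Discovering cyclic causal models by independent components analysis. In *Proc. 24th Conf. Uncertainty in Artificial Intelligence*.

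Last, G. and Penrose, M. (2017). *Lectures on the Poisson Process*. Cambridge University Press.

Reiersøl, O. (1950). Identifiability of a linear relation between variables which are subject to error. *Econometrica* 18, 375–389.

Sato, K. (1999). *Lévy Processes and Infinitely Divisible Distributions*. Cambridge University Press.

Schkoda, D., Robeva, E. and Drton, M. (2024). Causal discovery of linear non-Gaussian causal models with unobserved confounding. arXiv:2408.04907.

Schnell, P. M. and Papadogeorgou, G. (2020). Mitigating unobserved spatial confounding when estimating the effect of supermarket access on cardiovascular disease deaths. *Ann. Appl. Statist.* 14, 2069–2095.

Shimizu, S., Hoyer, P. O., Hyvärinen, A. and Kerminen, A. (2006). A linear non-Gaussian acyclic model for causal discovery. *J. Mach. Learn. Res.* 7, 2003–2030.

Tang, T., Li, X. and Li, B. (2026). Identifiability of treatment effects with unobserved spatially varying confounders. arXiv:2602.23291.

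Tramontano, D., Drton, M. and Etesami, J. (2024). Parameter identification in linear non-Gaussian causal models under general confounding. arXiv:2405.20856.

Wolpert, R. L. and Ickstadt, K. (1998). Poisson/gamma random field models for spatial statistics. *Biometrika* 85, 251–267.

Xu, D., Parkkonen, L., Magliacane, S. and Hyvärinen, A. (2026). Identifying dependent components from multi-domain linear mixtures. arXiv:2610.28330.
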